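# On the limits of U-statistics for linear dyadic interaction models with sharp-edged errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model of directed interactions among $N$ agents with two-way fixed effects, the pairwise differences estimator is built on a U-statistic of order four and has error of order $N^{-1}$. We determine how far this rate can be improved when all dyads are observed, the regressor is bounded, and the errors are i.i.d. with a smooth density on a bounded interval that behaves like the power $\alpha-1$ of the distance to each endpoint. For $0<\alpha<2$ the minimax rate is $N^{-1/2-1/\alpha}$. It is attained by differencing along cycles of logarithmic length, with a tuning parameter that depends on the error law. For $1/2<\alpha<2$, estimating equations given by U-statistics of a fixed order $m\ge4$ fall short of this rate. Whatever the kernel, their sandwich standard deviation exceeds the minimax rate by a factor of order at least $N^{(1/\alpha-1/2)/(m-1)}$, and this bound is attained for every even $m$. With uniform errors, the best tetrad equation gives $N^{-4/3}$ and the best estimator gives $N^{-3/2}$.

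## 1. Introduction

Regressions on dyadic data, such as gravity equations for trade, usually contain one fixed effect for the sender and one for the receiver. A standard way to remove them is to compare outcomes within groups of four agents, called tetrads, and to average over all such groups. This approach was developed for nonlinear models by Charbonneau (2017), Graham (2017) and Jochmans (2017, 2018). Szini (2023) studies it in the linear model. She treats the score of the pairwise differences estimator as a U-statistic of order four, projects it on dyads, and obtains an error of order $N^{-1}$.

With normal errors that rate cannot be improved. The model, however, allows any i.i.d. errors with finite variance. If their density has sharp edges, as the uniform and truncated normal densities do, then much faster rates are available when the fixed effects are known. This raises two questions. How much of the gain survives $2N$ unknown fixed effects? How much of what survives can be reached with tetrads, or with groups of any fixed size?

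We answer both for a complete network with a bounded regressor and an error density that behaves like (distance to the endpoint)$^{\alpha-1}$ at both ends of its support. Define

$$
\rho_\infty=\frac12+\frac1\alpha,\qquad \rho_m=\rho_\infty-\frac{1/\alpha-1/2}{m-1}. \tag{1}
$$

For $0<\alpha<2$ and even $m\ge4$, a suitably tuned estimator based on cycles of $m$ agents has error $O_p(N^{-\rho_m})$. With $m$ of order $\log N$ its error is $O_p(N^{-\rho_\infty})$ (Theorem 1), and no estimator has a better minimax rate (Theorem 3).

The main result is an information inequality for all U-statistics of order $m$, valid for $1/2<\alpha<2$ (Theorem 2). It implies that the sandwich variance of an estimating equation of order $m$ is at least a constant times $N^{-2\rho_m}$. The kernel may depend on $N$ and on the error density. When the fixed effects are normal, it need not even difference them out. For uniform errors, where $\alpha=1$, the results are as follows.

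| Method | Order of the error |
|---|---|
| Pairwise differences least squares | $N^{-1}$ |
| Best tetrad equation (sandwich standard deviation) | $N^{-4/3}$ |
| Best equation of even order $m$ (same criterion) | $N^{-3/2+1/(2m-2)}$ |
| Best estimator (minimax) | $N^{-3/2}$ |
| Classical benchmark with known fixed effects | $N^{-2}$ |

A rough count explains the exponent $4/3$. About $N^2/\lambda$ errors lie within $1/\lambda$ of an endpoint, and together they locate the slope to within $\lambda^{-1}(N^2/\lambda)^{-1/2}$. A tetrad difference reveals such an error only if its other three errors are also extreme. A given dyad lies in about $N^2/\lambda^3$ tetrads of this kind, so $\lambda$ cannot usefully exceed $N^{2/3}$. The work in Theorem 2 is to show that no other kernel avoids this obstacle.

The rate $n^{-1/\alpha}$ for $n$ observations and finitely many parameters is classical (Akahira, 1975; Ibragimov and Has'minskii, 1981). Nonregular regression is studied by Smith (1994), Hirano and Porter (2003) and Chernozhukov and Hong (2004). The closest work with many parameters that we know is Yi and Neykov (2021), on uniform errors. Their bounds concern the Euclidean error of the whole coefficient vector, and do not give the rate for one slope in the presence of two-way effects.

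Several of our tools have antecedents. Honoré and Powell (1994) apply convex losses to pairwise differences. Kao, Xu and Zhang (2024) exploit bounded errors in a location model by letting the loss steepen with the sample size. Gao, Li and Xu (2026) difference along general cycles for identification. Second moment calculations for self-avoiding paths of logarithmic length go back to Massoulié (2014) and Mossel, Neeman and Sly (2018). Bounding the mean shift of a statistic by its standard deviation, over all sums of functions of few coordinates, is the low coordinate degree method of Hopkins (2018) and Kunisky (2024). Kunisky's formula requires square integrable likelihood ratios for shifts of the errors, which do not exist here.

Section 2 states the model and Section 3 defines the estimator. Section 4 derives its projection and its asymptotic properties. Section 5 gives the lower bounds, and Section 6 concludes.

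**Notation.** We write $(N)_m=N(N-1)\cdots(N-m+1)$. The symbol $\operatorname{avg}_\pi$ denotes the average over the $(N)_m$ ordered tuples $\pi$ of $m$ distinct agents, and $\|\cdot\|_2$ is the $L^2$ norm. The *dyad graph* is the bipartite graph with a sender node $i^+$ and a receiver node $i^-$ for each agent, and an edge $i^+j^-$ for each directed dyad $(i,j)$ with $i\ne j$. Positive constants $c,C$ may change from line to line and never depend on $N$. They depend on $m$ only in Section 5.1 and its proofs.

## 2. A linear dyadic model with sharp-edged errors

We observe the attributes $Z_i=(A_i,B_i)$ of $N$ agents and, for all $i\ne j$, the outcomes

$$
Y_{ij}=\beta X_{ij}+\theta_i+\xi_j+U_{ij},\qquad X_{ij}=f(A_i,B_j). \tag{2}
$$

The fixed effects $\theta_i,\xi_j$ are unrestricted. Put

$$
\dot X_{ij}=X_{ij}-\mathbb E[X_{ij}\mid Z_i]-\mathbb E[X_{ij}\mid Z_j]+\mathbb E X_{ij},\qquad \gamma=\mathbb E\dot X_{ij}^2 .
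$$

**Assumption 1.** The $Z_i$ are i.i.d., $|X_{ij}|\le\bar x<\infty$, and $\gamma>0$.

**Assumption 2.** The $U_{ij}$ are i.i.d. and independent of the attributes and fixed effects. Their density on $(-1,1)$ is $g(u)=(1-u^2)^{\alpha-1}\ell(u)$, where $0<\alpha<2$ and $\ell$ is positive and infinitely differentiable on $[-1,1]$.

The condition $\gamma>0$ says that the fixed effects do not absorb the regressor. The attributes $A_i$ and $B_i$ may be dependent. The interval $(-1,1)$ is a normalization, and a nonzero error mean is absorbed by the fixed effects.

For the lower bounds we also use the *normal design*, in which all $\theta_i,\xi_j$ are independent standard normal variables, independent of the attributes and errors. The simulations of Szini (2023) also use standard normal fixed effects.

Let $M(\lambda)=\mathbb Ee^{\lambda U_{ij}}$. For $\lambda>0$ define

$$
W^\pm_{ij}=\frac{e^{\pm\lambda U_{ij}}}{M(\pm\lambda)},\qquad
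\kappa=\max_\pm\mathbb E(W_{ij}^\pm)^2,\qquad
v=\mathbb E(W^+_{ij}-W^-_{ij})^2 .
$$

Assumption 2 gives $M(\pm\lambda)\asymp e^\lambda\lambda^{-\alpha}$ for $\lambda\ge1$. Also $M(\lambda)M(-\lambda)\ge1$. Hence, for $\lambda\ge1$,

$$
\kappa\asymp\lambda^\alpha,\qquad 0\le W^\pm_{ij}\le C\kappa,\qquad \kappa-1\le v\le2\kappa. \tag{3}
$$

## 3. A cycle differences estimator

Let $m=2k\ge4$. For a tuple $\pi=(i_1,j_1,\dots,i_k,j_k)$ of distinct agents, set $i_{k+1}=i_1$ and

$$
\tilde Y_\pi=\sum_{r=1}^k\big(Y_{i_rj_r}-Y_{i_{r+1}j_r}\big)=\sum_{e\in\pi}\sigma_eY_e .
$$

Here $e$ runs over the $m$ directed dyads of the cycle and $\sigma_e=\pm1$ is the sign of $e$ in $\pi$. Define $\tilde X_\pi$ and $\tilde U_\pi$ in the same way. Each fixed effect appears once with each sign, so $\tilde Y_\pi=\beta\tilde X_\pi+\tilde U_\pi$.

**Definition 1.** The cycle differences estimator is

$$
\hat\beta_{m,\lambda}=\arg\min_b\ \operatorname{avg}_\pi\cosh\{\lambda(\tilde Y_\pi-b\tilde X_\pi)\}.
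$$

The minimizer exists and is unique whenever some $\tilde X_\pi\ne0$. The estimation error then depends on neither $\beta$ nor the fixed effects. For $m=4$, the quadratic term in the expansion of the criterion around $\lambda=0$ is the least squares criterion of Szini (2023). We instead let $\lambda$ grow.

Traversing a cycle backwards changes the signs of $\tilde Y_\pi$ and $\tilde X_\pi$, so $\cosh$ can be replaced by $\exp$ in the criterion. With $\tau=\lambda(b-\beta)$, the criterion is therefore proportional to

$$
L_N(\tau)=\operatorname{avg}_\pi W_\pi e^{-\tau\tilde X_\pi},\qquad W_\pi=\prod_{e\in\pi}W_e^{\sigma_e}.
$$

The score and the Hessian at the true value are

$$
U_N=-L_N'(0)=\operatorname{avg}_\pi\tilde X_\pi W_\pi,\qquad H_N=L_N''(0)=\operatorname{avg}_\pi\tilde X_\pi^2W_\pi .
$$

## 4. Using U-statistics tools on cycles

### 4.1. Deriving the Hájek projection

Both the kernel and the order may change with $N$. The usual argument that pairs of kernels sharing one dyad dominate the variance therefore needs a quantitative version. The relevant quantity is

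$$
\eta=\kappa\,N^{-(m-2)/(m-1)} .
$$

**Lemma 1.** *Let $\pi,\pi'$ be independent uniform tuples, viewed as undirected cycles on the agents, and let $R$ be their number of common edges. If $4m^2\le N$ and $\eta\le1/4$, then*

$$
\mathbb E\big[R\kappa^R\,\mathbf 1\{R\ge2\}\big]\le100\,\eta\,m^2\kappa/N^2 .
$$

*Proof.* See Appendix A.1.

Following Szini (2023), we project on directed dyads and set $\hat U_N=\sum_{i\ne j}\mathbb E[U_N\mid Z_i,Z_j,U_{ij}]$.

**Lemma 2.** *Under Assumptions 1 and 2 and the conditions of Lemma 1,*

$$
\hat U_N=\frac{m}{2N(N-1)}\sum_{i\ne j}\dot X_{ij}(W^+_{ij}-W^-_{ij}),\qquad
\mathbb E\hat U_N^2=\frac{m^2\gamma v}{4N(N-1)},
$$

$$
\mathbb E(U_N-\hat U_N)^2\le200\,\gamma\,\eta\,m^2\kappa/N^2 .
$$

*Moreover, $\mathbb EH_N=m\gamma$ and $\operatorname{Var}(H_N/m)\le Cm^4/N$.*

*Proof.* See Appendix A.2.

### 4.2. Asymptotic properties of the estimator

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $m=m_N\ge4$ be even with $m^4/N\to0$, and let $\lambda=\lambda_N\to\infty$ with $\eta\le1/4$. Then, uniformly in $\beta$ and the fixed effects,*

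$$
\hat\beta_{m,\lambda}-\beta=O_p\big(\lambda^{\alpha/2-1}/N\big).
$$

*In particular, take $\lambda^\alpha=c_0N^{(m-2)/(m-1)}$, where $c_0>0$ is a sufficiently small constant depending only on $g$.*

*(i) For fixed $m$, the error is $O_p(N^{-\rho_m})$.*

*(ii) For $m=2\lceil\log N\rceil$, the error is $O_p(N^{-\rho_\infty})$.*

*If instead $\lambda\to\infty$ is chosen so that $\eta\to0$, then*

$$
2\lambda N\sqrt{\gamma/v}\;(\hat\beta_{m,\lambda}-\beta)\xrightarrow{d}N(0,1).
$$

*Proof.* See Appendix A.3.

For uniform errors, $\kappa=\lambda\coth\lambda$ and $v\sim2\lambda$. The asymptotic variance is then $1/(2\gamma\lambda N^2)$, compared with $1/(3\gamma N^2)$ for pairwise differences least squares. Tetrads allow any diverging $\lambda=o(N^{2/3})$, and cycles of logarithmic length allow any diverging $\lambda=o(N)$.

## 5. Lower bounds

### 5.1. An information inequality for U-statistics of fixed order

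**Definition 2.** A dyadic U-statistic of order $m$ is a statistic

$$
T_N=\operatorname{avg}_\pi h_N\big((Y_{\pi_r\pi_s})_{r\ne s},\,(Z_{\pi_r})_r\big),
$$

where $h_N$ is any measurable function of the outcomes and attributes of $m$ agents.

The errors have infinite Fisher information for location, so the usual score for a shift of one dyad does not exist. The next lemma supplies a substitute. It consists of one term that involves only that dyad, and of terms involving more agents that become smaller with each additional agent.

**Lemma 3.** *Let Assumption 2 hold with $\alpha>1/2$, and fix $m\ge4$. In the normal design, put $V=(\theta_i+\xi_j+U_{ij})_{i\ne j;\ i,j\le m}$. For each dyad $e=(i,j)$ and each $\varepsilon\in(0,1]$ there are random variables $\zeta_{e,Q}$, indexed by the sets $\{i,j\}\subseteq Q\subseteq\{1,\dots,m\}$ with $|Q|\ne3$, that have the following properties.*

*(i) $\zeta_{e,Q}$ depends only on the fixed effects of the agents in $Q$ and on the errors between them.*

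*(ii) $\mathbb E\,\partial_eh(V)=\sum_Q\mathbb E[h(V)\zeta_{e,Q}]$ for every bounded smooth $h$ with bounded derivatives.*

*(iii) $\|\zeta_{e,Q}\|_2\le C\varepsilon^{\alpha/2-1}$ if $|Q|=2$, and $\|\zeta_{e,Q}\|_2\le C\varepsilon^{\alpha|Q|/2-1}$ if $|Q|\ge4$.*

*The constant depends only on $m$ and $g$.*

*Proof.* See Appendix A.4.

We combine this lemma with the Hoeffding variance formula. A subscript $t$ indicates that the true slope is $t$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha>1/2$, fix $m\ge4$, and let $N\ge2m$. In the normal design, every dyadic U-statistic of order $m$ with $\sup_{t\in[b,b']}\mathbb E_th_N^2<\infty$ satisfies*

$$
|\mathbb E_{b'}T_N-\mathbb E_bT_N|\le C\,N^{\rho_m}\,(b'-b)\sup_{t\in[b,b']}\operatorname{Var}_t(T_N)^{1/2}.
$$

*The constant depends only on $m$, $g$ and $\bar x$. If the kernel is unchanged by adding sender and receiver effects to the outcomes, the inequality holds for arbitrary fixed effects.*

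*Proof.* See Appendix A.5.

Consider an estimating equation $T_N(b)=0$, where each $T_N(b)$ has order $m$ and $\mathbb E_bT_N(b)=0$. Its sandwich variance is

$$
\mathrm{AVar}_N=\frac{\operatorname{Var}_\beta T_N(\beta)}{\big(\partial_t\,\mathbb E_tT_N(\beta)\big|_{t=\beta}\big)^2}.
$$

When the identity $\mathbb E_bT_N(b)=0$ can be differentiated under the expectation, the denominator is the square of the expected Hessian. This is the variance formula used by Szini (2023).

**Corollary 1.** *In the setting of Theorem 2, suppose that the kernel of $T_N(\beta)$ has bounded second moment for $t$ near $\beta$. Suppose also that, at $t=\beta$, the mean of $T_N(\beta)$ is differentiable and its variance is continuous. Then*

$$
\mathrm{AVar}_N\ge cN^{-2\rho_m}.
$$

*For even $m$, the equation defining the estimator in Theorem 1(i) attains this order.*

*Proof.* Take $b=\beta$ and let $b'\downarrow\beta$ in Theorem 2. For the cycle equation the derivative is $\lambda m\gamma$, so Lemma 2 and (3) give $\mathrm{AVar}_N\le C\kappa/(\lambda N)^2\le CN^{-2\rho_m}$. ∎

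Thus no such estimator that is asymptotically normal with its sandwich variance converges faster than $N^{-\rho_m}$.

**Remark 1.** Some restriction on $\alpha$ is necessary. For $m=4$ we have $\mathbb EU_N^2\le4\gamma\kappa^4$ for every $\lambda$, and so $\mathrm{AVar}_N\le C\lambda^{4\alpha-2}$ for $\lambda\ge1$. If $\alpha<1/2$, this tends to zero as $\lambda\to\infty$ with $N$ fixed.

### 5.2. A bound for all estimators

**Theorem 3.** *Under Assumptions 1 and 2 there is $c>0$ such that, for all large $N$,*

$$
\inf_{\hat\beta}\ \sup_{\beta,\theta,\xi}\ \mathbb P\big(|\hat\beta-\beta|\ge cN^{-\rho_\infty}\big)\ge\frac13 .
$$

*The infimum is over all estimators, including those that use $g$. The bound also holds in the normal design, with the supremum over $\beta$ alone.*

*Proof.* See Appendix A.6.

Together with Theorem 1(ii), this shows that the minimax rate is $N^{-1/2-1/\alpha}$, with no logarithmic factor. The idea is that the dyads whose errors lie within $cN^{-1/\alpha}$ of an endpoint usually form a forest. On a forest, any change in the slope can be offset exactly by a change in the fixed effects.

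## 6. Conclusion and further research

With sharp-edged errors, the number of agents in the kernel determines the best rate of a U-statistic estimating equation in the linear dyadic model. For $1/2<\alpha<2$, each step from one even order to the next gains a power of $N$, every fixed order falls short of the minimax rate, and logarithmic order reaches it.

Theorem 2 concerns means and variances. It does not restrict roots of estimating equations whose behavior is not described by the sandwich formula. It also does not cover kernels that contain fixed effects estimated from the whole network, since these no longer have fixed order. For odd $m$ the bound holds, but we have not shown that it is attained.

The choice of $\lambda$ in Theorem 1 uses $\alpha$ and an upper bound on $\kappa/\lambda^\alpha$, and direct evaluation of the criterion involves $(N)_m$ terms. Adaptive tuning, fast computation and errors with only one sharp edge are left for further research.

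## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $\pi$. The expectation is at most $\sum_S|S|\kappa^{|S|}\,\mathbb P(S\subseteq\pi')$, where $S$ runs over the sets of at least two edges of $\pi$. Since $4m^2\le N$, we have $(N)_r\ge N^r/2$ for $r\le m$.

A proper subset $S$ is a union of $k$ vertex-disjoint paths, of lengths $l_1,\dots,l_k\ge1$, and covers $|S|+k$ agents. There are at most $m^k$ subsets with given lengths. Each path can be placed in $\pi'$ in at most $2m$ ways, so

$$
\mathbb P(S\subseteq\pi')\le(2m)^k/(N)_{|S|+k}\le2(2m)^kN^{-|S|-k}.
$$

Put $y=2\kappa/N$ and $w=2m^2/N$. Both are at most $1/2$, because $\kappa/N\le\eta$ and $4m^2\le N$. Using $|S|\le2^{|S|}$, the proper subsets contribute at most

$$
2w\sum_{l\ge2}y^l+2\sum_{k\ge2}\Big(w\sum_{l\ge1}y^l\Big)^k\le4wy^2+16w^2y^2\le12wy^2\le96\,\eta\,m^2\kappa/N^2 .
$$

The full cycle contributes $m\kappa^m\cdot2m/(N)_m\le4\eta^{m-1}m^2\kappa/N^2$. Adding the two bounds proves the lemma. ∎

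### A.2. Proof of Lemma 2

The additive parts of $X_{ij}$ cancel around a cycle, so $\tilde X_\pi=\sum_{e\in\pi}\sigma_e\dot X_e$. The variable $\dot X_{ij}$ has mean zero given $Z_i$ and given $Z_j$. Hence $\mathbb E\dot X_e\dot X_{e'}=0$ unless $e$ and $e'$ join the same two agents, in which case its absolute value is at most $\gamma$. In particular, $\mathbb EH_N=\mathbb E\tilde X_\pi^2=m\gamma$.

Write $s_\pi=\tilde X_\pi W_\pi$. Its conditional mean given $(Z_i,Z_j,U_{ij})$ is

- $\sigma\dot X_{ij}W^\sigma_{ij}$, if $\pi$ contains $(i,j)$ with sign $\sigma$;
- $\sigma\dot X_{ji}$, if $\pi$ contains $(j,i)$ with sign $\sigma$;
- zero otherwise.

A given directed dyad appears with a given sign in a fraction $m/\{2N(N-1)\}$ of the tuples. The terms of the second kind therefore cancel, which gives the formula for $\hat U_N$. Its summands are orthogonal. This gives $\mathbb E\hat U_N^2$, and also $\mathbb EU_N\hat U_N=\mathbb E\hat U_N^2$, because each summand is a conditional mean of $U_N$.

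Next, $\hat U_N=\operatorname{avg}_\pi\hat s_\pi$ with $\hat s_\pi=\sum_{e\in\pi}\sigma_e\dot X_eW_e^{\sigma_e}$. Suppose that $\pi$ and $\pi'$ have $R$ common undirected edges. Then $|\mathbb E\tilde X_\pi\tilde X_{\pi'}|\le\gamma R$. By independence and Cauchy–Schwarz on each common dyad, $\mathbb EW_\pi W_{\pi'}\le\kappa^R$. Thus $|\mathbb Es_\pi s_{\pi'}|\le\gamma R\kappa^R$, and likewise $|\mathbb E\hat s_\pi\hat s_{\pi'}|\le\gamma R\kappa$.

These two expectations coincide when $R\le1$. They vanish if $R=0$. If $R=1$, with the common edge appearing as $e\in\pi$ and $e'\in\pi'$, both equal $\sigma_e\sigma_{e'}\mathbb E[\dot X_e\dot X_{e'}]\,\mathbb E[W_e^{\sigma_e}W_{e'}^{\sigma_{e'}}]$. Consequently

$$
\mathbb E(U_N-\hat U_N)^2=\mathbb EU_N^2-\mathbb E\hat U_N^2\le2\gamma\,\mathbb E\big[R\kappa^R\mathbf 1\{R\ge2\}\big],
$$

and Lemma 1 applies.

Finally, two summands of $H_N$ are independent if their tuples share no agent. Otherwise their covariance is at most $(m\bar x)^4\kappa^R$. Two random tuples share an agent with probability at most $m^2/N$, and $\mathbb ER=m^2/\binom N2$. Since $\kappa\le N$,

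$$
\operatorname{Var}H_N\le(m\bar x)^4\Big(\frac{m^2}N+\kappa\,\mathbb ER+\mathbb E\big[R\kappa^R\mathbf 1\{R\ge2\}\big]\Big)\le\frac{Cm^6}N .\qquad∎
$$

### A.3. Proof of Theorem 1

Lemma 2 gives $H_N/m\to_p\gamma$ and $U_N=O_p(m\sqrt\kappa/N)$. Hence $U_N/H_N=O_p(\sqrt\kappa/N)=o_p(1/m)$. Since $|\tilde X_\pi|\le m\bar x$,

$$
e^{-|\tau|m\bar x}H_N\le L_N''(\tau)\le e^{|\tau|m\bar x}H_N .
$$

With probability tending to one, $L_N''\ge H_N/2>0$ on $|\tau|\le2|U_N|/H_N$, so the zero of $L_N'$ lies in this interval. On the same interval $L_N''=(1+o_p(1))H_N$ uniformly. Therefore

$$
\hat\beta_{m,\lambda}-\beta=(1+o_p(1))\frac{U_N}{\lambda m\gamma}=O_p\Big(\frac{\sqrt\kappa}{\lambda N}\Big). \tag{4}
$$

By (3), this is the first claim. The stated choice of $\lambda$ gives $\eta\le1/4$ for small $c_0$, and $\lambda^{\alpha/2-1}/N\asymp N^{-\rho_m}$ with constants that do not depend on $m$. This proves (i). It also proves (ii), because $N^{1/(m-1)}$ is bounded when $m=2\lceil\log N\rceil$.

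If $\eta\to0$, Lemma 2 and $v\asymp\kappa$ give $\|U_N-\hat U_N\|_2=o(\|\hat U_N\|_2)$. Given the attributes, the variables $\dot X_{ij}(W_{ij}^+-W_{ij}^-)$ are independent, centered and bounded by $C\kappa$. Their total conditional variance is

$$
v\sum_{i\ne j}\dot X_{ij}^2=(1+o_p(1))\,v\gamma N^2,
$$

by the law of large numbers for U-statistics. Since $\kappa/(N\sqrt v)=O(N^{-1/2})$, Lindeberg's condition holds in probability. Thus $\hat U_N/\|\hat U_N\|_2\to_dN(0,1)$, and (4) completes the proof. ∎

### A.4. Proof of Lemma 3

Put $d(u)=1-|u|$ and $\varepsilon_t=2^{-t}$ for integers $t\ge2$. For a function $\phi$ on $(-1,1)$, let $\|\phi\|_*^2=\int\phi^2/g$. Assumption 2 gives $g\asymp d^{\alpha-1}$ and $|g^{(k)}|\le C_kd^{\alpha-1-k}$.

**Step 1: smoothing the density.** We construct $g_t,w_t\in C_c^\infty(-1,1)$ such that

$$
\|g-g_t\|_*\le C\varepsilon_t^{\alpha/2},\qquad \|g_t^{(k)}\|_*\le C\varepsilon_t^{\alpha/2-k}\quad(1\le k\le m+1), \tag{5}
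$$

$$
g_{t+1}-g_t=w_t^{(m)},\qquad\|w_t\|_*\le C\varepsilon_t^{\alpha/2+m}. \tag{6}
$$

Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Choose $\psi_0,\dots,\psi_{m-1}\in C_c^\infty(1,2)$ with $\int y^l\psi_k(y)\,dy=\mathbf 1\{k=l\}$ for $0\le l<m$. Start from $g\,\chi(d/\varepsilon_t)$. At the right endpoint, in the coordinate $y=1-u$, add

$$
\sum_{k<m}c_k\,\varepsilon_t^{-1}\psi_k(y/\varepsilon_t),\qquad
c_k=\int_0^{2\varepsilon_t}(y/\varepsilon_t)^k\,g(1-y)\{1-\chi(y/\varepsilon_t)\}\,dy=O(\varepsilon_t^\alpha).
$$

Make the corresponding correction at the left endpoint, and call the result $g_t$. Then

$$
|g-g_t|\le Cg\,\mathbf 1\{d\le2\varepsilon_t\},\qquad |g_t^{(k)}|\le Cd^{\alpha-1-k}\,\mathbf 1\{d\ge\varepsilon_t\}.
$$

Integration gives (5), where the second bound uses $\alpha<2$.

At each endpoint separately, the moments of $g-g_t$ of orders $0,\dots,m-1$ vanish. The same holds for $g_{t+1}-g_t$, which is $O(\varepsilon_t^{\alpha-1})$ and supported in $\{\varepsilon_t/2\le d\le2\varepsilon_t\}$. Its $m$-fold antiderivative $w_t$ is therefore supported in the same set and is $O(\varepsilon_t^{\alpha-1+m})$. This gives (6).

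**Step 2: moving derivatives across a cut.** Work in the dyad graph on $m$ agents. Let $\vartheta_x$ be the fixed effect at node $x$, and let $\varphi$ be the joint normal density of these effects. Put

$$
F(u,\vartheta)=h\big((u_{rs}+\vartheta_{r^+}+\vartheta_{s^-})_{r\ne s}\big).
$$

At each node $x$ we have $\partial_xF=\sum_{a\ni x}\partial_aF$, where $a$ runs over the edges at $x$.

Let $\mathcal W$ be a set of nodes that contains $i^+$ but not $j^-$. Its *cut* $\partial\mathcal W$ is the set of edges with exactly one end in $\mathcal W$, and it contains $e$. Add the node identities over $\mathcal W$, with a plus sign at senders and a minus sign at receivers. The edges inside $\mathcal W$ cancel, so $\partial_eF=D_{\mathcal W}F$ for an operator of the form

$$
D_{\mathcal W}=\sum_{x\in\mathcal W}\pm\partial_x+\sum_{a\in\partial\mathcal W\setminus\{e\}}\pm\partial_a .
$$

These operators commute, and hence $\partial_e^{m+1}F=D_{\mathcal W}^{m+1}F$.

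For an integrable function $\Phi$ of $(u_a)_{a\ne e}$, define

$$
J_t(\Phi)=\int\partial_eF\cdot(g_{t+1}-g_t)(u_e)\,\Phi\,\varphi\;du\,d\vartheta .
$$

Suppose that $\Phi=\prod_{a\ne e}\phi_a(u_a)$, with $\phi_a\in C_c^\infty(-1,1)$ for every $a\in\partial\mathcal W\setminus\{e\}$. Use (6) to integrate by parts $m$ times in $u_e$, substitute $D_{\mathcal W}^{m+1}$ for $\partial_e^{m+1}$, and integrate by parts $m+1$ more times. This gives

$$
J_t(\Phi)=-\int F\,w_t(u_e)\,D_{\mathcal W}^{m+1}(\Phi\varphi)\;du\,d\vartheta. \tag{7}
$$

**Step 3: product terms.** For a set $S$ of edges and a polynomial $P$,

$$
\int F\,P\varphi\prod_{a\in S}\phi_a(u_a)\prod_{a\notin S}g(u_a)\;du\,d\vartheta=\mathbb E[h(V)\zeta],\qquad
\zeta=P(\vartheta)\prod_{a\in S}\frac{\phi_a}{g}(U_a). \tag{8}
$$

By independence, $\|\zeta\|_2=\|P(\vartheta)\|_2\prod_{a\in S}\|\phi_a\|_*$. We call this the norm of the term.

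Call $S$ *cyclic* if it contains $e$, is connected, and contains a cycle. A cyclic set has at least as many edges as nodes. It also has at least four edges, because the graph is bipartite. Let $Q(S)$ be the set of agents appearing in $S$, enlarged to four agents if necessary. Then

$$
4\le|Q(S)|\le|S|. \tag{9}
$$

If $P$ involves only nodes of $S$, then $\zeta$ satisfies property (i) with $Q=Q(S)$.

**Step 4: decomposing one scale.** Let $G=\prod_{a\ne e}g(u_a)$. We claim that

$$
J_t(G)=\sum_{|Q|\ge4}\mathbb E[h(V)\zeta^t_Q],\qquad\|\zeta_Q^t\|_2\le C\varepsilon_t^{\alpha|Q|/2-1}, \tag{10}
$$

where the $\zeta_Q^t$ satisfy (i) and do not depend on $h$.

For $2\le s\le t$, expand $G$ by writing each factor as $g_s+(g-g_s)$. In each resulting product, call an edge *open* if it carries $g-g_s$. Let $\Phi_s$ be the sum of the products in which no open path joins $i^+$ to $j^-$. Then

$$
G=(G-\Phi_t)+\sum_{s=2}^{t-1}(\Phi_{s+1}-\Phi_s)+\Phi_2 .
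$$

We treat the three parts in turn. For each $s$, the number of terms produced below is bounded by a constant depending only on $m$.

*(a) The part $G-\Phi_t$.* Each of its products has an open path from $i^+$ to $j^-$. Let $\mathcal V$ be the node set of the open component of $i^+$. Group the products by $\mathcal V$ and by the factors on the edges that meet $\mathcal V$. Within a group the other factors are unconstrained, so they sum to $g$ on each remaining edge.

Integrate by parts once in $u_e$. On the edges $a\ne e$ that carry $g_t$, write $g_t=g-(g-g_t)$ and expand. Each resulting term has the form (8) with $P=\pm1$. Its set $S$ consists of $e$, all open edges in $\mathcal V$, and possibly other edges meeting $\mathcal V$. Thus $S$ is cyclic. By (5) and (9), the norm is at most

$$
C\varepsilon_t^{\alpha|S|/2-1}\le C\varepsilon_t^{\alpha|Q(S)|/2-1}.
$$

*(b) The part $\Phi_{s+1}-\Phi_s$.* Expand each factor of $G$ as

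$$
g=g_s+(g_{s+1}-g_s)+(g-g_{s+1}),
$$

and call the three choices *coarse*, *middle* and *fine*. Then $\Phi_{s+1}-\Phi_s$ is the sum of the products in which $i^+$ and $j^-$ are joined by a path of middle or fine edges, but by no path of fine edges.

Let $\mathcal V$ be the component of $i^+$ in the graph of middle or fine edges. Let $\mathcal W\subseteq\mathcal V$ be its component in the graph of fine edges. Both sets, and both path conditions, are determined by the choices on the edges that meet $\mathcal V$. Grouping as in (a), we may therefore put $g$ on all other edges.

We have $j^-\notin\mathcal W$. Every edge of $\partial\mathcal W\setminus\{e\}$ meets $\mathcal V$ and is coarse or middle, so its factor lies in $C_c^\infty(-1,1)$. Apply (7) and expand $D_{\mathcal W}^{m+1}$. Derivatives of $\varphi$ produce Hermite polynomials of bounded degree in $(\vartheta_x)_{x\in\mathcal W}$. Write each coarse factor that has not been differentiated as $g-(g-g_s)$, and expand again.

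Each resulting term has the form (8). Its set $S$ consists of $e$, all middle or fine edges in $\mathcal V$, and possibly other edges meeting $\mathcal V$. Hence $S$ is cyclic and its nodes include $\mathcal W$. The edge $e$ carries $w_t$. By (5), any other factor on $S$ that has received $k\ge0$ derivatives has norm at most $C\varepsilon_s^{\alpha/2-k}$. There are at most $m+1$ derivatives in total. With $q=|Q(S)|$, the norm of the term is therefore at most

$$
C\varepsilon_t^{\alpha/2+m}\,\varepsilon_s^{\alpha(|S|-1)/2-m-1}
\le C\Big(\frac{\varepsilon_t}{\varepsilon_s}\Big)^m\varepsilon_s^{\alpha q/2-1}
\le C\,\frac{\varepsilon_t}{\varepsilon_s}\,\varepsilon_t^{\alpha q/2-1}.
$$

The first inequality uses $\varepsilon_t\le\varepsilon_s$ and (9). The second uses $\alpha q/2\le m$. Since $\sum_{s<t}\varepsilon_t/\varepsilon_s\le1$, the sum over $s$ satisfies the bound in (10).

*(c) The part $\Phi_2$.* In each product, apply (7) with $\mathcal W$ equal to the open component of $i^+$. The edges of its cut other than $e$ carry $g_2$, so this is permitted. All resulting factors other than $w_t$ have norm at most $C$. Each term thus has norm at most $C\varepsilon_t^{\alpha/2+m}\le C\varepsilon_t^{\alpha m/2-1}$, and we assign it to $Q=\{1,\dots,m\}$.

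Collecting the terms by $Q$ proves (10).

**Step 5: summing the scales.** Choose $t_0\ge2$ with $\varepsilon/8<\varepsilon_{t_0}\le\varepsilon/4$. By (5), $g_t\to g$ in $L^1$. Since $\partial_eF$ is bounded,

$$
\mathbb E\,\partial_eh(V)=\int\partial_eF\,g_{t_0}(u_e)\,G\,\varphi\;du\,d\vartheta+\sum_{t\ge t_0}J_t(G).
$$

The first term equals $\mathbb E[h(V)\zeta_{e,\{i,j\}}]$ with $\zeta_{e,\{i,j\}}=-(g_{t_0}'/g)(U_e)$. By (5), its norm is at most $C\varepsilon^{\alpha/2-1}$.

For $|Q|\ge4$, put $\zeta_{e,Q}=\sum_{t\ge t_0}\zeta_Q^t$. Because $\alpha|Q|/2-1\ge2\alpha-1>0$, this series converges in $L^2$ and has norm at most $C\varepsilon^{\alpha|Q|/2-1}$. ∎

### A.5. Proof of Theorem 2

Averaging the kernel over relabelings of its $m$ agents does not change $T_N$, so take it to be symmetric. On the first $m$ agents, write $h_t=h_N(tX+V,Z)$. Let $\mathcal F_Q$ be generated by the attributes and fixed effects of the agents in $Q$ and by the errors between them. For $|Q|=q$, put

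$$
\Delta_q(t)=\operatorname{Var}\big(\mathbb E[h_t\mid\mathcal F_Q]\big).
$$

Two kernels whose sets of agents intersect in $Q$ are conditionally independent given $\mathcal F_Q$, with the same conditional mean. Their covariance is therefore $\Delta_q(t)$. Counting such pairs gives the Hoeffding formula

$$
\operatorname{Var}_tT_N=\binom Nm^{-1}\sum_{q=1}^m\binom mq\binom{N-m}{m-q}\Delta_q(t).
$$

All terms are nonnegative and $N\ge2m$, so

$$
\Delta_q(t)\le CN^q\operatorname{Var}_tT_N. \tag{11}
$$

Let $\Lambda_Q=\sum_eX_e\zeta_{e,Q}$, where the sum is over the directed dyads within $Q$, and let $\Lambda=\sum_Q\Lambda_Q$. Each $\Lambda_Q$ is $\mathcal F_Q$-measurable. Lemma 3(ii) with $h=1$ shows that $\mathbb E\Lambda=0$.

Suppose first that the kernel is bounded and smooth in the outcomes, with uniformly bounded derivatives. Applying Lemma 3 conditionally on $Z$ gives

$$
\mathbb E_{b'}T_N-\mathbb E_bT_N=\int_b^{b'}\mathbb E[h_t\Lambda]\,dt. \tag{12}
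$$

For a bounded measurable kernel, mollify in the outcomes. The mollified kernels converge almost everywhere for each $Z$, and $tX+V$ has a density given $Z$. Thus (12) persists by dominated convergence. Truncation then extends it to every kernel with $\sup_{t\in[b,b']}\mathbb Eh_t^2<\infty$.

Center $h_t$, condition on $\mathcal F_Q$, and apply Cauchy–Schwarz. By (11) and Lemma 3(iii),

$$
|\mathbb E[h_t\Lambda]|\le\sum_Q\Delta_{|Q|}(t)^{1/2}\|\Lambda_Q\|_2
\le\frac C\varepsilon\Big\{N\varepsilon^{\alpha/2}+\sum_{q=4}^m(N\varepsilon^\alpha)^{q/2}\Big\}\operatorname{Var}_t(T_N)^{1/2}.
$$

Choose $\varepsilon^\alpha=N^{-(m-2)/(m-1)}$. Each term in braces is then at most $N^{m/(2m-2)}$, and

$$
\frac m{2(m-1)}+\frac{m-2}{\alpha(m-1)}=\rho_m .
$$

Substitution in (12) proves the inequality. If the kernel is invariant to the fixed effects, the law of $T_N$ does not depend on them, which gives the last assertion. ∎

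### A.6. Proof of Theorem 3

It suffices to work in the normal design, because a supremum over the fixed effects is at least their average.

Take $\chi$ and $d$ as in Appendix A.4, and put $\varepsilon=c_1N^{-1/\alpha}$. For a small constant $c_1$,

$$
p:=\int g\,\{1-\chi(d/\varepsilon)^2\}\le C\varepsilon^\alpha\le\frac1{4N}.
$$

Generate the errors in two stages. First mark each dyad independently with probability $p$. Then draw the marked errors from $g\{1-\chi(d/\varepsilon)^2\}/p$ and the unmarked errors from $\bar g=g\,\chi(d/\varepsilon)^2/(1-p)$.

The function $\sqrt{\bar g}$ is smooth and compactly supported, with derivative bounded by $Cd^{(\alpha-3)/2}\mathbf 1\{d\ge\varepsilon\}$. Therefore, for every real $t$,

$$
\int\big(\sqrt{\bar g(u-t)}-\sqrt{\bar g(u)}\big)^2du\le t^2\int\big\{(\sqrt{\bar g})'\big\}^2\le Ct^2\varepsilon^{\alpha-2}. \tag{13}
$$

Let $\mathcal A$ be the event that the marked edges form a forest in the dyad graph. The expected number of marked cycles is at most $\sum_{k\ge2}(Np)^{2k}\le1/240$, so $\mathbb P(\mathcal A^c)\le1/240$.

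On $\mathcal A$, choose a root in each tree. Define numbers $\omega_x$ on the nodes by setting $\omega_x=0$ at the roots and requiring

$$
\omega_{i^+}+\omega_{j^-}=X_{ij}\qquad\text{on every marked edge}.
$$

On $\mathcal A^c$, set all $\omega_x=0$. A node at depth $l$ satisfies $|\omega_x|\le l\bar x$. A marked path of length $l$ starts at a given node with probability at most $(Np)^l\le4^{-l}$. Hence

$$
\mathbb E\omega_x^2\le\bar x^2\sum_{l\ge1}l^24^{-l}\le\bar x^2. \tag{14}
$$

Put $X^\circ_{ij}=X_{ij}-\omega_{i^+}-\omega_{j^-}$. When $\beta=\delta$,

$$
Y_{ij}=(\theta_i+\delta\omega_{i^+})+(\xi_j+\delta\omega_{j^-})+(U_{ij}+\delta X^\circ_{ij}).
$$

Condition on the attributes and the marks. The data under $\beta=\delta$ and under $\beta=0$ are then the same function of independent variables, whose laws differ only by the displayed shifts. On $\mathcal A$, the marked errors are not shifted.

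Squared Hellinger distance is subadditive over independent coordinates and does not increase under a measurable map. By (13) and the corresponding bound for normal shifts, the conditional squared Hellinger distance on $\mathcal A$ is at most

$$
C\delta^2\Big\{\sum_x\omega_x^2+\varepsilon^{\alpha-2}\sum_{i\ne j}(X_{ij}^\circ)^2\Big\}.
$$

By (14), the expectation of this bound is at most $C\delta^2N^2\varepsilon^{\alpha-2}\le C\delta^2N^{2\rho_\infty}$. Total variation is at most Hellinger distance. Averaging over the attributes and marks, the total variation distance between the two laws of the data is thus at most

$$
\frac1{240}+C|\delta|N^{\rho_\infty}.
$$

This is at most $1/3$ for $\delta=2cN^{-\rho_\infty}$ with $c$ small. For any estimator, it follows that

$$
\mathbb P_0\big(|\hat\beta|\ge\delta/2\big)+\mathbb P_\delta\big(|\hat\beta-\delta|\ge\delta/2\big)\ge\frac23,
$$

so one of the two probabilities is at least $1/3$. ∎
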